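\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newcommand{\R}{\mathbb R}
\newcommand{\bS}{\mathbb S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\bn}{\mathbf n}
\def\norm#1{\left\|#1\right\|}
\def\inner#1{\left\langle#1\right\rangle}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{Interior mirror descent flows on curved manifolds can converge to spurious stationary points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under affine equality constraints, a convergent trajectory of the interior mirror descent flow has a stationary limit. Ding and Toh extended the flow to curved manifolds and asserted that this principle persists. We show that it fails. We give a polynomially parameterized manifold of $3\times3$ matrices, satisfying Robinson's constraint qualification everywhere, on which an open set of trajectories converges to a nonstationary point of a semialgebraic problem. The same problem defeats the log-determinant, von Neumann and power kernels, as well as the log-determinant Hessian barrier method with arbitrarily small stepsizes. Any such trajectory must travel a distance of order at least $\log t$ by time $t$, and the exponent of the logarithm is sharp. We then recover the principle under constraint nondegeneracy, for all path-differentiable objectives. Over the nonnegative orthant, the Mangasarian--Fromovitz condition suffices for definable data but not for $C^\infty$ data. Finally, a barrier term of weight $t^{-1/2}$ restores the principle under Robinson's condition alone.
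\end{abstract}

\section{Introduction}

We consider the constrained problem
\begin{equation}\label{prob}
\min_x\; f(x)\quad\text{s.t.}\quad x\in\overline C\cap\cM,\qquad \cM=\{x:c(x)=0\},
\end{equation}
where $C$ is an open convex subset of a Euclidean space and $\cM$ is a smooth manifold. The Hessian $H=\nabla^2\phi$ of a Legendre kernel $\phi$ is a Riemannian metric on $C$. With ${\rm P}_x$ the projection onto $T_x\cM$ in this metric, Ding and Toh \cite{DT} introduced the flow
\begin{equation}\label{flow}
\dot x\in-{\rm P}_xH(x)^{-1}\partial f(x),\qquad x(0)\in\cM\cap C.
\end{equation}
The metric blows up on $\partial C$. Hence the flow, extended to the boundary, can have equilibria outside the set of stationary (KKT) points
\[
\Omega=\{x\in\cM\cap\overline C:\ 0\in\partial f(x)+N_x\cM+N_{\overline C}(x)\}.
\]
These equilibria are called spurious stationary points \cite{CLS,DT}.

For affine $\cM$, \eqref{flow} is the Hessian Riemannian flow of \cite{BT,ABB}, which underlies mirror descent and the Hessian barrier method \cite{BMSS}. In that case, averaging the equation for $\nabla\phi(x(t))$ proves a basic principle: \emph{if a trajectory converges, then its limit is stationary}. Recent convergence theory uses this principle as its last step. Chen and So \cite{CS} use its discrete version for the entropy kernel with linear constraints. Chen, Fan and So \cite{CFS} make it one of the three conditions of their framework, and prove that bounded mirror flows converge to stationary points for definable objectives, convex feasible sets and separable kernels with closed domain. The recent counterexamples for smooth objectives \cite{DT2,APPS} concern orbits that do not converge, so they leave the principle intact.

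We ask whether the principle survives the curvature of $\cM$. At the end of \cite[Section 3.2]{DT} it is asserted that it does, and that trajectories leave a neighborhood of each spurious point $\bar x$ in finite time. The argument tests the flow against a vector of $T_{\bar x}\cM$. On a curved manifold this vector is not tangent at $x(t)$, and the small defect is multiplied by a Lagrange multiplier estimate that may be unbounded. We show that this product can outweigh the objective forever.

Interior methods are known to stall for other reasons. In Muramatsu's semidefinite example \cite{Mu} the cause is the discrete step. In the example of W\"achter and Biegler \cite{WB} the iterates are infeasible. Muramatsu and Vanderbei \cite{MV} found a continuous trajectory with a nonoptimal limit, but for a primal--dual direction. To our knowledge, no failure of the principle was known for \eqref{flow} under a constraint qualification.

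Our contributions are the following; see also Table~\ref{tab}.
\begin{enumerate}
\item We construct a semialgebraic problem over the $3\times3$ semidefinite cone for which an open set of trajectories converges to a spurious point (Theorem~\ref{thm:psd}). Robinson's condition and the boundary extension hypothesis of \cite[Remark 2.1]{DT} both hold. The failure persists with a linear objective and quadratic equations (Corollary~\ref{cor:lin}), and in discrete time (Theorem~\ref{thm:disc}). We also give a $C^\infty$ example over the orthant (Theorem~\ref{thm:orth}).
\item We prove that convergence to a spurious point under Robinson's condition requires length of order at least $\log t$ (Proposition~\ref{prop:len}). Our examples attain $(\log t)^{1+\epsilon}$ for arbitrarily small $\epsilon>0$.
\item We prove finite-time exit from spurious points under constraint nondegeneracy (Theorem~\ref{thm:nd}), and under the Mangasarian--Fromovitz condition for definable problems over the orthant (Theorem~\ref{thm:def}). Both results allow nonsmooth objectives and the logarithmic barrier. We also give a modified flow for which Robinson's condition is enough (Proposition~\ref{prop:fix}).
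\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
& Robinson, $C^\infty$ data & Robinson, definable data & nondegeneracy\\ \hline
nonnegative orthant & no & yes & yes\\
semidefinite cone & no & no & yes
\end{tabular}
\caption{Must the limit of a convergent trajectory on a curved manifold be stationary?}\label{tab}
\end{table}

Section 2 fixes the setting. Section 3 contains the length bound and the counterexamples, Section 4 the exit theorems, and Section 5 the discrete result. Section 6 concludes.

\section{Preliminaries}

\subsection{Notations and the flow}
We write $\norm\cdot$ for the Euclidean or Frobenius norm, $\norm u_x^2=\inner{H(x)u,u}$, and $\partial f$ for the Clarke subdifferential. The letter $K$ denotes positive constants that may change between occurrences. We write $a\asymp b$ if $K^{-1}b\le a\le Kb$, and $a\sim b$ if $a/b\to1$. The following is assumed throughout.

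\begin{assumption}
The map $c$ is $C^2$ and its Jacobian has full row rank on $\cM$. The kernel $\phi$ is Legendre and $C^2$ on $C$, with $H\succ0$. The function $f$ is locally Lipschitz and path-differentiable: along each absolutely continuous curve, for almost every $t$, we have $\frac{d}{dt}f(x(t))=\inner{g,\dot x(t)}$ for all $g\in\partial f(x(t))$.
\end{assumption}

A trajectory is a locally absolutely continuous curve in $\cM\cap C$ satisfying \eqref{flow} almost everywhere. Its Euclidean length is $L(t)=\int_0^t\norm{\dot x}$. By the optimality condition for ${\rm P}_x$ (see \cite[Proposition 3.2]{DT}), for a curve in $\cM\cap C$ the inclusion \eqref{flow} is equivalent to
\begin{equation}\label{dual}
s:=-\frac{d}{dt}\nabla\phi(x)=g+\nu,\qquad g\in\partial f(x),\quad\nu\in N_x\cM.
\end{equation}
Pairing with $\dot x$ gives
\begin{equation}\label{energy}
\frac{d}{dt}f(x)=-\norm{\dot x}_x^2 .
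\end{equation}

\begin{definition}
A point $\bar x\in\cM\cap\overline C$ has the \emph{exit property} if some neighborhood of $\bar x$ contains no trajectory defined on all of $[0,\infty)$.
\end{definition}

Since the flow is autonomous, no trajectory converges to such a point as $t\to\infty$.

\subsection{Kernels and constraint qualifications}

\begin{definition}
Let $h\in C^\infty(0,\infty)$ satisfy $h''>0$ and $h''(\lambda)\asymp\lambda^{-\gamma}$ as $\lambda\downarrow0$, where $\gamma\ge1$. The \emph{standard kernels} of exponent $\gamma$ are $\phi(x)=\sum_ih(x_i)$ on $\R^n_{++}$ and $\phi(X)={\rm tr}\,h(X)$ on $\bS^n_{++}$.
\end{definition}

The Shannon and von Neumann entropies have $\gamma=1$. The logarithmic and log-determinant barriers have $\gamma=2$. As $\lambda\downarrow0$,
\begin{equation}\label{hprime}
-h'(\lambda)\asymp\log(1/\lambda)\ \text{ if }\gamma=1,\qquad -h'(\lambda)\asymp\lambda^{1-\gamma}\ \text{ if }\gamma>1.
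\end{equation}
The Daleckii--Krein formula \cite[Theorem V.3.3]{Bh} says that, in an eigenbasis of $X$, the derivative of a matrix function acts by entrywise multiplication with its divided differences. For $\nabla\phi(X)=h'(X)$ it gives
\begin{equation}\label{DK}
(H(X)U)_{ij}=\Theta_{ij}U_{ij},\qquad
\Theta_{ij}=\frac{h'(\lambda_i)-h'(\lambda_j)}{\lambda_i-\lambda_j}=\int_0^1h''\big(\lambda_i+\tau(\lambda_j-\lambda_i)\big)\,d\tau .
\end{equation}

\begin{definition}
\emph{Robinson's condition} holds at $\bar x\in\cM\cap\overline C$ if $(\bar x+T_{\bar x}\cM)\cap C\ne\emptyset$, or equivalently $N_{\bar x}\cM\cap N_{\overline C}(\bar x)=\{0\}$. The point is \emph{nondegenerate} if $N_{\bar x}\cM\cap{\rm span}\,N_{\overline C}(\bar x)=\{0\}$.
\end{definition}

Over the orthant these are, respectively, the Mangasarian--Fromovitz condition (MFCQ) and linear independence of all active gradients. For the semidefinite case see \cite{Sh}. If $\cM$ is affine and meets $C$, Robinson's condition holds automatically.

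\section{Convergence to spurious stationary points}

\subsection{Basic properties near a nonstationary point}

We first build two positive functions that the objective forces to decrease.

\begin{lemma}\label{le:q}
Let $\bar x\in(\cM\cap\overline C)\setminus\Omega$ satisfy Robinson's condition. There are a closed ball $U_0$ centered at $\bar x$, a vector $d\in T_{\bar x}\cM$ and constants $m,\delta,K_0>0$ with the following properties. Let $d(x)$ be the Euclidean projection of $d$ onto $T_x\cM$, and put
\[
q(x)=m-\inner{\nabla\phi(x),d},\qquad \tilde q(x)=m-\inner{\nabla\phi(x),d(x)}.
\]
On $U_0\cap\cM\cap C$ we have $q\asymp\tilde q\asymp1+\norm{\nabla\phi}$, and $\inner{g,d(x)}\le-\delta$ for all $g\in\partial f(x)$. Along trajectories in $U_0$, almost everywhere,
\begin{align}
\dot q&\le-\delta+\norm{d-d(x)}\norm s,\label{A}\\
\dot{\tilde q}&\le-\delta+K_0\,\tilde q\,\norm{\dot x}.\label{B}
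\end{align}
\end{lemma}

\begin{proof}
Consider the convex function $x\mapsto\max_{g\in\partial f(\bar x)}\inner{g,x-\bar x}$ on $(\bar x+T_{\bar x}\cM)\cap\overline C$. If $\bar x$ minimized it, the sum rule for subdifferentials, valid by Robinson's condition, would give $\bar x\in\Omega$. So it is negative somewhere. After a small move toward a point of $(\bar x+T_{\bar x}\cM)\cap C$, it is negative at a point $\bar x+d\in C$ with $d\in T_{\bar x}\cM$.

Choose $\kappa>0$ such that the closed ball of radius $3\kappa$ about $\bar x+d$ lies in $C$. By upper semicontinuity of $\partial f$, we may decrease $\kappa$ and find $\delta>0$ such that $\inner{g,d'}\le-\delta$ whenever $g\in\partial f(x)$, $\norm{x-\bar x}\le\kappa$ and $\norm{d'-d}\le\kappa$. If also $x\in C$ and $\norm e\le\kappa$, monotonicity of $\nabla\phi$ gives
\[
\inner{\nabla\phi(x),d'+e}\le\inner{\nabla\phi(x+d'+e),d'+e}\le m_0
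\]
for a constant $m_0>0$. Maximizing over $e$ and setting $m=m_0+\kappa$, we get
\[
m-\inner{\nabla\phi(x),d'}\ge\kappa\,(1+\norm{\nabla\phi(x)}).
\]
The map $d(\cdot)$ is $C^1$ and $d(\bar x)=d$. So on a small ball $U_0$ we may take both $d'=d$ and $d'=d(x)$. By \eqref{dual}, $\inner{s,d(x)}=\inner{g,d(x)}\le-\delta$. Now \eqref{A} follows from $\dot q=\inner{s,d}$, and \eqref{B} follows from $\dot{\tilde q}=\inner{s,d(x)}-\inner{\nabla\phi(x),\frac{d}{dt}d(x)}$.
\end{proof}

\begin{proposition}\label{prop:len}
In the setting of Lemma~\ref{le:q}, a trajectory that stays in $U_0$ on $[0,T]$ satisfies
\[
\int_0^Te^{-K_0L(t)}\,dt\le\tilde q(x(0))/\delta .
\]
Consequently, a trajectory converging to $\bar x$ satisfies $\liminf_{t\to\infty}L(t)/\log t>0$.
\end{proposition}

\begin{proof}
By \eqref{B}, $\frac{d}{dt}(\tilde qe^{-K_0L})\le-\delta e^{-K_0L}$. Integrate and use $\tilde q>0$. The integral is at least $Te^{-K_0L(T)}$, which gives the second claim after a shift of time.
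\end{proof}

If $\cM$ is affine, then $d(x)=d$ and \eqref{A} gives the exit property at once. A counterexample therefore needs both curvature and infinite length. The next one has both, although its data are semialgebraic.

\subsection{A semialgebraic example over the semidefinite cone}

Fix an integer $k\ge2$, and let $J$ be the rotation of $\R^2$ by $\pi/2$. For $z=(\xi,y)\in\R^2\times\R$ put
\[
b=\norm\xi^{2k}J\xi,\qquad\psi=\xi-b,\qquad E=\big(I-\xi(J\xi)^\top\big)\big(I-\xi(J\xi)^\top\big)^\top,
\]
\begin{equation}\label{ex}
X(z)=\begin{pmatrix}1&\psi^\top\\ \psi&\psi\psi^\top+bb^\top+yE\end{pmatrix},\qquad
F(z)=\tfrac12\norm\xi^2+\tfrac12(y-1)^2 .
\end{equation}
We use polar coordinates $(r,\theta)$ for $\xi$, with frame $e_r=\xi/r$, $e_\theta=Je_r$. In this frame
\begin{equation}\label{E}
E=\begin{pmatrix}1+r^4&-r^2\\-r^2&1\end{pmatrix}\succ0 .
\end{equation}

Let $C=\bS^3_{++}$ and $\cM=X(\R^3)$. The map $\psi$ sends $(r,\theta)$ to $(r\sqrt{1+r^{4k}},\theta-\arctan r^{2k})$, and $D\psi(0)=I$. So it is a diffeomorphism of $\R^2$ with analytic semialgebraic inverse. For $Y\in\bS^3$, define $z(Y)$ by
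\[
\xi=\psi^{-1}(Y_{12},Y_{13}),\qquad y=\big(Y_{22}+Y_{33}-\norm\psi^2-\norm b^2\big)/{\rm tr}\,E .
\]
Then $z(X(z))=z$. With $\Delta=Y-X(z(Y))$, set
\[
c(Y)=(\Delta_{11},\ \Delta_{22}-\Delta_{33},\ \Delta_{23}),\qquad f(Y)=F(z(Y)).
\]
Since $\Delta_{12}$, $\Delta_{13}$ and $\Delta_{22}+\Delta_{33}$ vanish identically, $\cM=\{c=0\}$. The Jacobian of $c$ has full rank, because $z(Y)$ depends only on $Y_{12}$, $Y_{13}$ and $Y_{22}+Y_{33}$. Both $c$ and $f$ are analytic and semialgebraic.

The Schur complement of the first entry of $X(z)$ is $bb^\top+yE$. Thus $X(z)\succeq0$ exactly when $y\ge0$, and $X(z)\succ0$ exactly when $y>0$. In the coordinates $z$, problem \eqref{prob} simply asks for the point of a half-space nearest to one of its interior points.

\begin{theorem}\label{thm:psd}
For this problem and every standard kernel on $\bS^3_{++}$, the following hold.
\begin{enumerate}
\item[(i)] The feasible sublevel sets of $f$ are compact, Robinson's condition holds at every feasible point, and $\Omega=\{I\}$.
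\item[(ii)] The operator ${\rm P}_XH(X)^{-1}$ extends continuously to $\cM\cap\overline C$, with value $0$ on $\cM\cap\partial C$.
\item[(iii)] For a nonempty open set of initial points in $\cM\cap C$, the trajectory exists for all $t\ge0$ and converges to the spurious stationary point $\bar X={\rm Diag}(1,0,0)$. Moreover,
\[
r\sim\big((2k-2)\log t\big)^{-\frac1{2k-2}},\qquad\theta\sim\frac{r^{-2k}}{4k},\qquad L(t)\asymp(\log t)^{1+\frac1{2k-2}} .
\]
\end{enumerate}
\end{theorem}

In coordinates, the flow is the smooth equation $\dot z=V(z):=-G(z)^{-1}\nabla F(z)$ on $\{y>0\}$, where $G=DX^*H(X)DX$. We first record the geometry of the boundary. For $y=0$ and $r>0$,
\[
X=uu^\top+vv^\top,\qquad u=(1,\psi),\quad v=(0,b),
\]
and the kernel of $X$ is spanned by $\bn=(-r,e_r)$. Put $\omega=r^{2k+1}d\theta$ and $\alpha=dr+\omega$. Since $b=r^{2k+1}e_\theta$, we have $\bn\cdot du=\alpha$ and $\bn\cdot dv=-\omega$. Hence, for $\zeta=(\zeta_\xi,\zeta_y)\in\R^3$,
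\begin{equation}\label{bd}
\bn^\top DX[\zeta]\,\bn=(1+r^4)\zeta_y,\qquad DX[\zeta]\,\bn=\alpha(\zeta)u-\omega(\zeta)v\quad\text{if }\zeta_y=0 .
\end{equation}

Let $\lambda(z)$ be the smallest eigenvalue of $X(z)$, and let $w=-h'(\lambda)$. The next lemma shows that, in terms of $w$, the leading dynamics do not depend on the kernel.

\begin{lemma}\label{le:asym}
There are $N\ge1$ and $r_0\in(0,\frac12]$ such that, uniformly on
\[
\cR=\{z:\ 0<r<r_0,\ 0<y<1,\ w>r^{-N}\},
\]
we have $y<\frac12$, the eigenvalue $\lambda$ is simple, and the derivatives along $V$ satisfy $w\dot y=O(r^3)$ and
\begin{equation}\label{asym}
w\dot r=-r\,(1+O(r^2)),\qquad w\dot\theta=\tfrac12r^{-2k}(1+O(r^2)),\qquad\dot w=r^{2-2k}(1+O(r^2)).
\end{equation}
\end{lemma}

\begin{proof}
Call a quantity \emph{moderate} if it is $O(r^{-p})$, and \emph{negligible} if it is $O(r^{-p}w^{-\beta})$. Here $p\ge0$, $\beta>0$ and the implied constants must not depend on $N$, for $N$ large. A moderate quantity times a negligible one is negligible. On $\cR$, a negligible quantity is smaller than any prescribed power of $r$ once $N$ is large.

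\emph{Step 1: spectral estimates.} For $r\le\frac12$ and $0<y<1$, the Schur factorization of $X$ and the Rayleigh quotient of $\bn$ give
\begin{equation}\label{ly}
K^{-1}y\le\lambda\le y .
\end{equation}
By \eqref{hprime}, the quantities $y$, $1/w$ and $w/h''(\lambda)$ are therefore negligible.

The Gram matrix of $u,v$ has bounded trace and determinant at least $\norm b^2$. So the two nonzero eigenvalues of $X(\xi,0)$ are at least $K^{-1}r^{4k+2}$, and they do not decrease with $y$. For large $N$, the smallest eigenvalue is thus separated from the others by $K^{-1}r^{4k+2}$ on the whole segment from $(\xi,0)$ to $(\xi,y)$. Let $\Pi$ be its eigenprojector. By the Cauchy integral of the resolvent, the first two derivatives of $\Pi$ are moderate on this segment. In particular, $\Pi$ and $D\Pi$ change negligibly along it.

Write
\[
-\nabla\phi(X(z))=w\Pi+Z.
\]
Then $Z$ is the matrix function of $X$ given by $0$ near $\lambda$ and by $-h'$ near the other two eigenvalues. Its divided differences are moderate, so $DZ$ is moderate.

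\emph{Step 2: a linear system.} Put $\zeta=w\dot z$. Equation \eqref{dual} and the identity $\dot w=-h''(\lambda)\inner{\Pi,DX[\dot z]}$ read
\begin{equation}\label{sys}
\begin{aligned}
\inner{\dot w\,\Pi+D\Pi[\zeta]+w^{-1}DZ[\zeta],\,DX[\zeta']}&=DF[\zeta']\quad\text{for all }\zeta'\in\R^3,\\
\inner{\Pi,DX[\zeta]}+\frac{w}{h''(\lambda)}\,\dot w&=0 .
\end{aligned}
\end{equation}
These are four linear equations for $(\zeta,\dot w)\in\R^4$. By Step 1, their coefficients and right-hand sides differ negligibly from those of
\begin{equation}\label{sys0}
\inner{\dot w\,\Pi+D\Pi[\zeta],DX[\zeta']}=DF[\zeta']\quad\text{for all }\zeta',\qquad\inner{\Pi,DX[\zeta]}=0,
\end{equation}
in which all data are evaluated at $(\xi,0)$.

\emph{Step 3: solution of \eqref{sys0}.} At $y=0$ we have $\Pi=\bn\bn^\top/(1+r^2)$. By \eqref{bd}, the last equation gives $\zeta_y=0$. Differentiating $\bn\cdot u=\bn\cdot v=0$ gives $d\bn\cdot u=-\alpha$ and $d\bn\cdot v=\omega$. So the equations with $\zeta'_y=0$ do not involve $\dot w$, and by \eqref{bd} they are
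\[
-\frac2{1+r^2}\big[\alpha(\zeta)\alpha(\zeta')+\omega(\zeta)\omega(\zeta')\big]=r\,dr(\zeta').
\]
Since $dr=\alpha-\omega$, we find $\omega(\zeta)=-\alpha(\zeta)=r(1+r^2)/2$. That is,
\[
dr(\zeta)=-r(1+r^2),\qquad d\theta(\zeta)=\tfrac12r^{-2k}(1+r^2).
\]
Finally take $\zeta'=(0,0,1)$, for which $DX[\zeta']=0\oplus E$ and $DF[\zeta']=-1$. Using $d\bn=(-dr,e_\theta\,d\theta)$ and \eqref{E}, we get
\begin{equation}\label{pump}
\frac{1+r^4}{1+r^2}\,\dot w-\frac{2r^2}{1+r^2}\,d\theta(\zeta)-\frac{2r(1+r^4)}{(1+r^2)^2}\,dr(\zeta)=-1 .
\end{equation}
The second term equals $-r^{2-2k}$ and the third is $O(r^2)$. As $k\ge2$, this gives $\dot w=r^{2-2k}(1+O(r^2))$.

We have solved successively for $\zeta_y$, $\zeta_\xi$ and $\dot w$. Thus \eqref{sys0} is block triangular, its entries are moderate, and its diagonal blocks have moderate inverses. Its inverse is therefore moderate. By a Neumann series, for large $N$ the solutions of \eqref{sys} and \eqref{sys0} differ negligibly. Taking $N$ so large that the difference is $O(r^3)$ and $y<\frac12$ completes the proof.
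\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:psd}]
(i) Compactness follows from the coercivity of $F$. For $y\ge0$ we have $X+\partial_yX=X(\xi,y+1)\succ0$, which is Robinson's condition. Pairing the stationarity condition with $\partial_yX$ gives $y-1=\partial_yF\ge0$. So a stationary point lies in $C$ and satisfies $\nabla F=0$. It is $X(0,0,1)=I$.

(ii) Since ${\rm P}_XH^{-1}=DX\,G^{-1}DX^*$, it suffices to show that $G^{-1}\to0$ at each point $z^*=(\xi^*,0)$. Otherwise there are $z_l\to z^*$ and unit vectors $\zeta_l\to\zeta$ with $\inner{G(z_l)\zeta_l,\zeta_l}$ bounded. Pass to a subsequence along which eigenbases of $X(z_l)$ converge. If $\lambda_i\to0$, then for every $j$,
\[
\Theta_{ij}\ge K^{-1}\int_0^1(\lambda_i+K\tau)^{-\gamma}d\tau\to\infty .
\]
By \eqref{DK}, $DX(z^*)[\zeta]$ therefore vanishes on $\ker X(z^*)$. If $\xi^*\ne0$, then \eqref{bd} gives $\zeta_y=0$ and then $\alpha(\zeta)=\omega(\zeta)=0$. If $\xi^*=0$, the kernel is $\{0\}\times\R^2$ and $DX[\zeta]=\left(\begin{smallmatrix}0&\zeta_\xi^\top\\ \zeta_\xi&\zeta_yI\end{smallmatrix}\right)$. In both cases $\zeta=0$, a contradiction.

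(iii) With $N$ fixed, decrease $r_0$ so that \eqref{asym} gives, on $\cR$,
\[
-2r\le\dot r<0,\qquad\dot w\ge1,\qquad\frac{d}{dt}\log(wr^N)\ge\frac1w\Big(\tfrac12r^{2-2k}-2N\Big)>0 .
\]
The set $\cR$ is open. It is nonempty because $w\to\infty$ as $y\downarrow0$. Consider a trajectory starting in $\cR$. On bounded time intervals, as long as it stays in $\cR$, $r$ is bounded away from $0$. Hence $w$ is bounded above, and $y$ is bounded away from $0$. Also $r$ decreases, $wr^N$ increases and $y<\frac12$. So on bounded intervals the trajectory is confined to a compact subset of $\cR$. It therefore exists and remains in $\cR$ for all time.

Now $w\to\infty$, so $y\to0$ by \eqref{ly}. Moreover,
\[
\frac{d\log w}{dr}=-r^{1-2k}(1+O(r^2)),\qquad\frac{d\theta}{dr}=-\tfrac12r^{-1-2k}(1+O(r^2)).
\]
The first relation and $w\to\infty$ force $r\to0$. Hence $X(z(t))\to X(0)=\bar X$, which is spurious by (i) and (ii).

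Integration gives $\log w\sim r^{2-2k}/(2k-2)$ and $\theta\sim r^{-2k}/(4k)$. Then $\dot w\sim(2k-2)\log w$, so $\log w\sim\log t$, which gives the rate for $r$. Finally $\|\dot X\|\asymp\norm{\dot z}\asymp r\dot\theta\asymp r^{-2k}|\dot r|$, so $L\asymp r^{1-2k}$.
\end{proof}

\begin{remark}
Two effects combine in this example. Along the boundary the metric is nearly proportional to $\alpha^2+\omega^2$, whose gradient lines spiral into the origin. Spiraling for singular planar metrics was found by Grandjean \cite{Gr}; here such a metric is induced by a standard kernel. The second effect is \eqref{pump}: each turn of the null vector $\bn$ multiplies $w$ by about $e^{4\pi r^2}$, whereas the objective lowers $w$ only at unit rate. Letting $k$ grow shows that $\log t$ in Proposition~\ref{prop:len} cannot be replaced by $(\log t)^{1+\epsilon}$ for any $\epsilon>0$.
\end{remark}

\begin{corollary}\label{cor:lin}
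There is a problem \eqref{prob} over $C=\bS^3_{++}\times\R^l$, with $f$ linear and $c$ of degree two, satisfying Robinson's condition everywhere, with the following property. For every kernel $\phi(X)+\frac12\norm p^2$ with $\phi$ standard, a nonempty open set of trajectories converges to a nonstationary point.
\end{corollary}

\begin{proof}
Let $p(z)$ list the monomials in $z$ of degrees $1,\dots,4k+2$, and take the manifold $\{(X(z),p(z))\}$. Both $X$ and $F$ are affine in $p$. Each monomial of degree at least two is a coordinate of $z$ times a monomial of lower degree. These relations form a triangular system of equations of degree at most two, with independent gradients, that defines the manifold. The proof of Theorem~\ref{thm:psd}(i) is unchanged. The metric becomes $G+Dp^\top Dp$. This adds the term $-w^{-1}\inner{Dp[\zeta],Dp[\zeta']}$, whose coefficients are negligible, to the left side of the first equation of \eqref{sys}. So Lemma~\ref{le:asym} and the convergence proof in (iii) still apply.
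\end{proof}

\subsection{A smooth example over the nonnegative orthant}

The principle also fails when $C$ is polyhedral. We prescribe a spiral and then fit flat data to it. This device is familiar from examples of nonconvergent gradient flows \cite{AMA,APPS}.

\begin{theorem}\label{thm:orth}
Let $C=\R^4_{++}$ and $\phi(x)=\sum_i(x_i\log x_i-x_i)$. There are a $C^\infty$ hypersurface $\cM$ and a $C^\infty$ function $f$ such that MFCQ holds at every feasible point, ${\rm P}_xH(x)^{-1}$ extends continuously to $\cM\cap\overline C$, and some trajectory converges to a spurious stationary point.
\end{theorem}

\begin{proof}
Let $\rho,F\in C^\infty(\R^2)$ be flat at $0$; they are chosen below. Parameterize $\cM$ and define $f$ by
\[
x=\Big(\tfrac12+\xi_1,\ \tfrac12+\xi_2,\ y,\ (1+\xi_1)\big(y+\rho(\xi)^4\big)\Big),\qquad f=F(\xi)-y .
\]

\emph{Step 1: regularity.} At a feasible point with $x_4=0$ we have $y=\rho=0$. Hence the direction $(1,1,1)$ in the variables $(\xi,y)$ increases all active coordinates, and MFCQ holds. At $\bar x=(\frac12,\frac12,0,0)$ the tangent vector $(0,0,1,1)$ points into $C$, and $f$ has derivative $-1$ along it. So $\bar x\notin\Omega$.

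With $D={\rm Diag}(x_1,x_2,x_3)$ and $a=\nabla_{(\xi,y)}x_4$, the inverse of the induced metric is
\[
D-\frac{Daa^\top D}{x_4+a^\top Da}.
\]
This is continuous on the feasible set where $x_4>0$. Near a feasible point with $x_4=0$, we have $\norm{Da}\le K(y+|\rho|^3)$ and $x_4\ge(y+\rho^4)/2$. The fraction is then $O(y+\rho^2)$, which tends to $0$. This proves the extension property and shows that $\bar x$ is an equilibrium.

\emph{Step 2: the curve.} With $w_i=-\log x_i$, equation \eqref{dual} reads
\begin{equation}\label{orth}
\dot w_3+(1+\xi_1)\dot w_4=-1,\qquad(\dot w_1,\dot w_2)+\dot w_4\nabla_\xi x_4=\nabla F(\xi).
\end{equation}
For large $\tau$, let $\xi(\tau)=\tau^{-1/2}(\cos\tau,\sin\tau)$, and let $P(\tau)>0$ solve
\[
\frac{P'}{P}=\frac{\tau^{-1/2}(\cos^2\tau-\frac14)}{7+\xi_1(\tau)(2-\sin\tau)} .
\]
Then $\log P=\sqrt\tau/14+O(\log\tau)$, and each derivative of $P$ is $O(P)$. Set $w_3=(5+\sin\tau)P$ and $w_4=(2-\sin\tau)P$. We compute
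\[
w_3'+(1+\xi_1)w_4'=\big(7+\xi_1(2-\sin\tau)\big)P'-\tau^{-1/2}P\cos^2\tau=-\tfrac14\tau^{-1/2}P .
\]
Define time by $dt/d\tau=\frac14\tau^{-1/2}P$. Then $t\to\infty$ with $\tau$, the first equation of \eqref{orth} holds, and
\[
x(\tau)=\big(\tfrac12+\xi_1,\ \tfrac12+\xi_2,\ e^{-w_3},\ e^{-w_4}\big)\to\bar x .
\]

\emph{Step 3: the data.} Call a function of $\tau$ \emph{rapid} if it and all its derivatives decay faster than every power of $\tau$. For large $\tau_0$, the map
\[
\Phi(\tau,\sigma)=(\tau+\sigma)^{-1/2}(\cos\tau,\sin\tau),\qquad\tau>\tau_0,\ |\sigma|<2,
\]
is a diffeomorphism onto its image. Its inverse is given by a branch $\tau$ of the polar angle and $\sigma=\norm\xi^{-2}-\tau$, so the derivatives of the inverse grow polynomially in $\tau$. Given rapid functions $A$ and $B$, multiply $A(\tau)+\sigma B(\tau)$ by fixed cutoffs to $|\sigma|\le1$ and $\tau\ge\tau_0+1$, transport it by $\Phi$, and extend by zero. The result is $C^\infty$ on $\R^2$ and flat at $0$. At $\xi(\tau)$, for large $\tau$, it has value $A(\tau)$ and $\sigma$-derivative $B(\tau)$.

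The curve lies on $\cM$ provided that
\[
\rho(\xi(\tau))=e^{-w_4/4}\big((1+\xi_1)^{-1}-e^{w_4-w_3}\big)^{1/4}.
\]
The right side is rapid, since $w_4\ge P$ and $w_3-w_4\ge P$. Take it as $A$, with $B=0$, to define $\rho$.

Let $\Gamma(\tau)$ be the left side of the second equation of \eqref{orth} along the curve. It is rapid, because $d\tau/dt$ and $\nabla_\xi x_4$ are rapid, while $\dot w_4=4\tau^{1/2}w_4'/P$ and its $\tau$-derivatives grow polynomially. Define $F$ from
\[
A(\tau)=-\int_\tau^\infty\inner{\Gamma,\xi'},\qquad B(\tau)=\inner{\Gamma(\tau),\partial_\sigma\Phi(\tau,0)}.
\]
Then $\nabla F(\xi(\tau))=\Gamma(\tau)$ for large $\tau$, so a tail of the curve is a trajectory.
\end{proof}

\section{Exit from spurious stationary points}

\subsection{Exit under nondegeneracy}

Over the orthant, nondegeneracy keeps the slack $s$ bounded, and \eqref{A} applies directly. Over the semidefinite cone this argument is not available, since at a boundary point $H^{-1}$ also annihilates off-diagonal blocks lying outside ${\rm span}\,N_{\overline C}$. We control these blocks by the decrease of $f$.

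\begin{theorem}\label{thm:nd}
Let $\phi$ be a standard kernel on $\bS^n_{++}$ or $\R^n_{++}$, and let $\bar x\notin\Omega$ be a nondegenerate feasible point. There are a neighborhood $U$ of $\bar x$ and $K>0$ such that every trajectory staying in $U$ on $[0,T]$ satisfies
\[
T\le K\big(1+\norm{\nabla\phi(x(0))}\big).
\]
In particular, $\bar x$ has the exit property.
\end{theorem}

\begin{proof}
We treat $\bS^n_{++}$; for the orthant, read all matrices as diagonal. For $x$ near $\bar x$, call the $n-{\rm rank}\,\bar x$ lowest eigenvalues of $x$ small and the others large. The spectral projector $Q_x$ of the small eigenvalues is continuous in $x$. Let $\cP_x(A)=A-Q_xAQ_x$. The kernel of $\cP_{\bar x}$ is ${\rm span}\,N_{\overline C}(\bar x)$. By nondegeneracy and continuity,
\[
\norm\nu\le K\norm{\cP_x\nu}\qquad\text{for all }\nu\in N_x\cM\text{ and all }x\in\cM\text{ near }\bar x .
\]

In an eigenbasis of $x$, the map $\cP_x$ keeps the entries $(i,j)$ for which $\lambda_i$ or $\lambda_j$ is large. If both are large, $\Theta_{ij}$ is bounded. If only one is, the denominator in \eqref{DK} is bounded away from $0$. In both cases $\Theta_{ij}\le K(1+\norm{\nabla\phi(x)})\le Kq$. Since $s_{ij}=-\Theta_{ij}\dot x_{ij}$, we obtain
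\[
\norm{\cP_xs}^2\le Kq\sum_{i,j}\Theta_{ij}\dot x_{ij}^2=Kq\norm{\dot x}_x^2 .
\]
As $s=g+\nu$ with $g$ bounded, it follows that
\[
\norm s\le K\big(1+\norm{\cP_xs}\big)\le K\big(1+q\norm{\dot x}_x^2\big).
\]
Choose $U\subset U_0$ on which $K\norm{d-d(x)}\le\min\{1,\delta/2\}$. Then \eqref{A} gives $\dot q\le-\delta/2+q\norm{\dot x}_x^2$. By \eqref{energy}, this says
\[
\frac{d}{dt}\big(qe^{f}\big)\le-\frac\delta2\,e^{f}.
\]
Since $f$ is bounded on $U$ and $q>0$, integration gives $T\le Kq(x(0))$.
\end{proof}

The order of this bound is attained already by $f(x)=-x$ on the half-line.

\subsection{Exit under definability}

Here \emph{definable} refers to a fixed o-minimal structure on the real field, for instance the semialgebraic sets. We show that Theorem~\ref{thm:psd} has no analogue over the orthant.

\begin{theorem}\label{thm:def}
Let $\phi$ be a standard kernel on $\R^n_{++}$ of any exponent $\gamma\ge1$, and let $f$ and $c$ be definable. Then every feasible point $\bar x\notin\Omega$ satisfying MFCQ has the exit property. If $\gamma<2$, then in addition every bounded trajectory has finite length and hence converges.
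\end{theorem}

We use three facts. Every o-minimal structure on the real field has an o-minimal expansion containing $\exp$ \cite{Sp}, so we may assume that $t\mapsto t^{-\gamma}$ is definable. Definable families of nonempty sets have definable selections. Finally, in a definable family of curves, each domain splits into a uniformly bounded number of points and open intervals on which the curve is $C^1$ with monotone coordinates. For the last two facts see \cite{vdD}.

The next lemma adapts the talweg method of Kurdyka and D'Acunto \cite{Ku,DK}, which compares a trajectory with a definable curve of least slopes.

\begin{lemma}\label{le:talweg}
Let $\phi$, $f$ and $c$ be as in Theorem~\ref{thm:def}. Let $B$ be a closed ball, and let $R>0$ exceed all coordinates of its points. For $0<\tau<R$ put
\[
D_\tau=\{x\in\cM\cap B:\min_ix_i\ge\tau\},\qquad\ell(\tau)=\int_\tau^Rt^{-\gamma/2}dt .
\]
There is $K$, independent of $\tau$ and $T$, such that every trajectory $x:[0,T]\to D_\tau$ satisfies $\int_0^T\norm{\dot x}_x\,dt\le K\ell(\tau)$.
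\end{lemma}

\begin{proof}
The definable norms $|u|_x=(\sum_ix_i^{-\gamma}u_i^2)^{1/2}$ are uniformly equivalent to $\norm u_x$ on $B\cap C$. The slope
\[
\sigma(x)=\min_{g\in\partial f(x)}\max\{\inner{g,u}:u\in T_x\cM,\ |u|_x\le1\}
\]
is definable and lower semicontinuous on $\cM\cap C$. For $a\in f(D_\tau)$, let $\sigma_\tau(a)$ be its minimum on the compact set $D_\tau\cap f^{-1}(a)$. Select a minimizer $p_\tau(a)$, definably in $(\tau,a)$.

A piece of $p_\tau$ with monotone coordinates has $|\cdot|_x$-length at most $n\ell(\tau)$, and the number of pieces is bounded independently of $\tau$. Since $f(p_\tau(a))=a$, path-differentiability gives $\inner{g,p_\tau'(a)}=1$ for all $g\in\partial f(p_\tau(a))$, for almost every $a$. Thus $\sigma_\tau(a)\,|p_\tau'(a)|_{p_\tau(a)}\ge1$ almost everywhere, and
\[
\int_{f(D_\tau)}\frac{da}{\sigma_\tau(a)}\le K\ell(\tau).
\]

Along a trajectory, \eqref{dual} gives $\inner{g,u}=-\inner{H\dot x,u}$ for $u\in T_x\cM$, so $\sigma(x)\le K\norm{\dot x}_x$. Let $a(t)=f(x(t))$. By \eqref{energy}, for almost every $t$ with $\dot x\ne0$,
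\[
\norm{\dot x}_x=\frac{|\dot a|}{\norm{\dot x}_x}\le\frac{K|\dot a|}{\sigma_\tau(a)} .
\]
The function $a(t)$ is monotone and absolutely continuous, so a change of variables finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:def}]
On bounded sets $\norm{\dot x}\le K\norm{\dot x}_x$. If $\gamma<2$, then $\ell$ is bounded, so bounded trajectories have finite length by Lemma~\ref{le:talweg}. Proposition~\ref{prop:len} then gives the exit property.

Let $\gamma\ge2$. Take $B=U_0$ and put $x_{\min}=\min_ix_i$. By \eqref{hprime}, $q\asymp x_{\min}^{1-\gamma}$ on $U_0\cap\cM\cap C$. Let $q_0>0$ be a lower bound for $q$ there, and set
\[
\Lambda(q)=1+\int_{q_0}^qt^{-\gamma/(2\gamma-2)}dt .
\]
Then $\Lambda'(q)\asymp x_{\min}^{\gamma/2}$ and $\ell(x_{\min})\le K\Lambda(q)$. Also $\norm s=\norm{H\dot x}\le Kx_{\min}^{-\gamma/2}\norm{\dot x}_x$.

Suppose that a trajectory stays forever in a neighborhood $U\subset U_0$ on which $\norm{d-d(x)}\le\epsilon$. By \eqref{A},
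\[
\frac{d}{dt}\Lambda(q)\le K\epsilon\norm{\dot x}_x,
\]
with $K$ independent of $U$. Let $\mathcal L(T)=\int_0^T\norm{\dot x}_x\,dt$, and let $t_*$ minimize $x_{\min}(t)$ on $[0,T]$. Lemma~\ref{le:talweg} yields
\[
\mathcal L(T)\le K\ell(x_{\min}(t_*))\le K\Lambda\big(q(x(t_*))\big)\le K\Lambda\big(q(x(0))\big)+K\epsilon\,\mathcal L(T).
\]
Choose $U$ so small that $K\epsilon\le\frac12$. Then $\mathcal L$, and hence $L$, is bounded. This contradicts Proposition~\ref{prop:len}.
\end{proof}

\subsection{Exit by a vanishing barrier term}

Adding a vanishing multiple of a barrier to the objective is classical \cite{FM}. A weight of order $t^{-1/2}$ overcomes the curvature term in \eqref{B}, whatever the size of $K_0$.

\begin{proposition}\label{prop:fix}
Let $C$ be any open convex set, and suppose that $H^{-1}$ is bounded on bounded subsets of $C$. Let $\mu(t)=\mu_0(1+t)^{-1/2}$ with $\mu_0>0$. If a feasible point $\bar x\notin\Omega$ satisfies Robinson's condition, then no solution $x:[t_0,\infty)\to\cM\cap C$ of
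\[
\dot x\in-{\rm P}_xH(x)^{-1}\big(\partial f(x)+\mu(t)\nabla\phi(x)\big)
\]
stays in the ball $U_0$ of Lemma~\ref{le:q}.
\end{proposition}

\begin{proof}
Suppose that one does. The convex function $\phi$ is bounded below on $U_0\cap C$, so we may assume $\phi\ge0$ there. Since $\dot\mu\le0$, we have $\frac{d}{dt}(f+\mu\phi)\le-\norm{\dot x}_x^2$. Hence $\int^\infty\norm{\dot x}^2<\infty$, and the Cauchy--Schwarz inequality gives $\int_{t_0}^t\norm{\dot x}=o(\sqrt t)$. Therefore
\[
I(t):=\int_{t_0}^t\big(\mu-K_0\norm{\dot x}\big)\to+\infty .
\]
The computation of \eqref{B} now gives $\dot{\tilde q}\le-\delta+\mu(m-\tilde q)+K_0\tilde q\norm{\dot x}$. Once $\mu m\le\delta/2$, we get $\frac{d}{dt}(\tilde qe^{I})\le-\frac\delta2e^{I}$. Thus $\tilde q$ eventually becomes negative, which is impossible.
\end{proof}

\section{Iterative algorithms}

We return to problem \eqref{ex}, with $\phi=-\log\det$ and the retraction ${\rm R}_{X(z)}(DX(z)[\zeta])=X(z+\zeta)$. With exact gradients, the Riemannian Hessian barrier method of \cite[Section 5.1]{DT} becomes
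\begin{equation}\label{alg}
z_{j+1}=z_j+\eta_jV(z_j).
\end{equation}
It inherits the failure of the flow, for constant and for vanishing stepsizes.

\begin{theorem}\label{thm:disc}
For every $\bar\eta>0$ there is a nonempty open set of initial points with the following property. For all stepsizes $\eta_j\in(0,\bar\eta]$ with $\sum_j\eta_j=\infty$, the iterates \eqref{alg} satisfy $X(z_j)\succ0$ and $X(z_j)\to\bar X\notin\Omega$.
\end{theorem}

\begin{proof}
Here $w=1/\lambda$. Increase $N$ in Lemma~\ref{le:asym} so that $N\ge4k+2$. By \eqref{ly}, for $r_1\le r_0$ the set
\[
\cR'=\{z:\ 0<r<r_1,\ 0<y<r^N\}
\]
is contained in $\cR$.

We first estimate $\dot y$. Rotating $\xi$ conjugates $X$ by a rotation, so $\lambda$ depends only on $(r,y)$. Write $\lambda=y\,a(r,y)$, where $a=\int_0^1\partial_y\lambda(r,\tau y)\,d\tau$. By \eqref{bd}, $a(r,0)=(1+r^4)/(1+r^2)$. Since $D\lambda=\inner{\Pi,DX}$, the first two derivatives of $a$ are moderate. For large $N$ we thus have $a=1+O(r^2)$, $\partial_ra=O(1)$ and $y\,\partial_ya=O(r^2)$ on $\cR'$. Combining $\dot\lambda/\lambda=-\dot w/w$ with \eqref{asym}, we find that the components of $V$ are
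\[
\dot r=-yr(1+O(r^2)),\qquad r\dot\theta=O(yr^{1-2k}),\qquad\dot y=-y^2r^{2-2k}(1+O(r^2)).
\]

A step of size $\eta\le\bar\eta$ gives $r_+^2=(r+\eta\dot r)^2+(\eta r\dot\theta)^2$ and $y_+=y+\eta\dot y$. On $\cR'$ we have $yr^{-4k}\le r^2$. So for $r_1$ small, depending on $\bar\eta$ and $N$,
\[
1-2\eta y\le\frac{r_+}r\le1-\tfrac12\eta y,\qquad
\frac12\le1-2\eta yr^{2-2k}\le\frac{y_+}y\le1-2N\eta y .
\]
By Bernoulli's inequality, $y_+/y\le(r_+/r)^N$. Hence $\cR'$ is invariant, and all iterates are strictly feasible.

Suppose that $\sum_j\eta_jy_j<\infty$. The lower bound on $r_+/r$ then gives $\inf_jr_j>0$, and the lower bound on $y_+/y$ gives $\inf_jy_j>0$. This contradicts $\sum_j\eta_j=\infty$. So $\sum_j\eta_jy_j=\infty$, whence $r_j\to0$ and $y_j<r_j^N\to0$.
\end{proof}

\section{Conclusion}

On a curved manifold, convergence of the interior mirror descent flow does not certify stationarity, even for semialgebraic data satisfying Robinson's condition. The finite-time exit asserted in \cite{DT} for nonlinear constraints therefore needs a further hypothesis. Nondegeneracy suffices over both the orthant and the semidefinite cone. Robinson's condition with definability suffices over the former but not over the latter. Our exit theorems exclude spurious limits; they make no claim about the accumulation points of trajectories that do not converge.

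\begin{thebibliography}{99}\small
\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16, 2005.
\bibitem{ABB} F. Alvarez, J. Bolte, and O. Brahic. Hessian Riemannian gradient flows in convex programming. \emph{SIAM J. Control Optim.}, 43, 2004.
\bibitem{APPS} I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. Follow the regularized leader does not converge in constrained optimization. arXiv:2610.35004, 2026.
\bibitem{Bh} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BT} J. Bolte and M. Teboulle. Barrier operators and associated gradient-like dynamical systems for constrained minimization problems. \emph{SIAM J. Control Optim.}, 42, 2003.
\bibitem{BMSS} I. M. Bomze, P. Mertikopoulos, W. Schachinger, and M. Staudigl. Hessian barrier algorithms for linearly constrained optimization problems. \emph{SIAM J. Optim.}, 29, 2019.
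\bibitem{CFS} H. Chen, J. Fan, and A. M.-C. So. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536, 2026.
\bibitem{CLS} H. Chen, J. Li, and A. M.-C. So. Spurious stationarity and hardness results for mirror descent. arXiv:2404.08073, 2024.
\bibitem{CS} H. Chen and A. M.-C. So. On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035, 2026.
\bibitem{DK} D. D'Acunto and K. Kurdyka. Explicit bounds for the \L ojasiewicz exponent in the gradient inequality for polynomials. \emph{Ann. Polon. Math.}, 87, 2005.
\bibitem{DT} K. Ding and K.-C. Toh. On exploration of an interior mirror descent flow for stochastic nonconvex constrained problem. arXiv:2507.15264, 2025.
\bibitem{DT2} K. Ding and K.-C. Toh. Non-KKT accumulation in entropic mirror descent. Preprint, 2026. Cited from memory; not used in any proof.
\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
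\bibitem{FM} A. V. Fiacco and G. P. McCormick. \emph{Nonlinear Programming: Sequential Unconstrained Minimization Techniques}. Wiley, 1968.
\bibitem{Gr} V. Grandjean. Gradient trajectories for plane singular metrics I: oscillating trajectories. arXiv:1205.6749, 2012.
\bibitem{Ku} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier}, 48, 1998.
\bibitem{Mu} M. Muramatsu. Affine scaling algorithm fails for semidefinite programming. \emph{Math. Program.}, 83, 1998.
\bibitem{MV} M. Muramatsu and R. J. Vanderbei. Primal-dual affine-scaling algorithms fail for semidefinite programming. \emph{Math. Oper. Res.}, 24, 1999.
\bibitem{Sh} A. Shapiro. First and second order analysis of nonlinear semidefinite programs. \emph{Math. Program.}, 77, 1997.
\bibitem{Sp} P. Speissegger. The Pfaffian closure of an o-minimal structure. \emph{J. Reine Angew. Math.}, 508, 1999.
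\bibitem{WB} A. W\"achter and L. T. Biegler. Failure of global convergence for a class of interior point methods for nonlinear programming. \emph{Math. Program.}, 88, 2000.
\end{thebibliography}

\end{document}
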